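# A Thouless formula for action minimizing random walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the Lax–Friedrichs scheme for a space-time periodic Tonelli Hamilton–Jacobi equation on the circle approaches its periodic solution. Under a strict CFL condition, for fine meshes and rotation numbers away from the integers, the exponential rate is comparable to the numerical viscosity times the second derivative of the discrete effective Hamiltonian. The constants do not depend on the mesh, and nothing is assumed about the Aubry–Mather sets. In the hyperbolic scaling limit, the leading eigenvalues of the linearized time-1 map take a universal form at every irrational rotation number, while the rate is exponentially small inside every non-integer rational plateau. In higher dimension we prove a lower bound for the relaxation time.

## 1. Introduction

This paper relates the speed at which action minimizing random walks forget their starting point to the slope of the devil's staircase of Aubry–Mather theory.

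### 1.1 Relaxation of action minimizing random walk

Soga [So2] developed weak KAM theory for the Lax–Friedrichs discretization of
$$v_t+H(x,t,c+v_x)=\bar H(c)\quad\text{on }\mathbb T^d\times\mathbb T .$$
For each mesh $\delta=(h,\tau)$ and each $c$, he obtains an effective Hamiltonian $\bar H_\delta(c)$, a periodic solution $\bar v$, and minimizing random walks with rotation vector $\alpha_\delta(c)=\nabla\bar H_\delta(c)$. For $d=1$, solutions of the scheme converge to $\bar v$, up to a constant, as time tends to infinity [So1].

We ask *how many periods this convergence takes, and how the answer depends on $c$.*

Let $1=\mu_1,\mu_2,\dots$ be the eigenvalues of the linearized time-1 map at $\bar v$, in order of decreasing modulus. We call $\Lambda_\delta(c)=-\log|\mu_2|$ the relaxation rate. Let $\nu=h^2/(2d\tau)$ be the numerical viscosity, which is of order $h$ under hyperbolic scaling.

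Suppose that $d=1$ and that a strict CFL condition holds. Let $J$ be a compact interval on which $\bar H'$ takes no integer value. Our main result is that, for all fine meshes,
$$b\,\nu\,\bar H_\delta''(c)\ \le\ \Lambda_\delta(c)\ \le\ C\,\nu\,\bar H_\delta''(c)\qquad(c\in J),\tag{1.1}$$
with $b,C>0$ independent of $\delta$ and $c$ (Theorem 4.2). The lower bound is also a global contraction rate for the nonlinear scheme.

The function $\bar H_\delta'$ is a smoothed version of the staircase $c\mapsto\bar H'(c)$ of rotation numbers, so (1.1) says that the rate is governed by the slope of this staircase. Under the same hypotheses we obtain the following as $\delta\to0$.

- **Irrational rotation numbers.** If $\bar H'(c)$ is irrational, the leading eigenvalues are $e^{2\pi ik\alpha_\delta}(1-2\pi^2k^2\sigma^2+o(\sigma^2))$, where $\sigma^2$ is the diffusion constant of the walk. This holds for invariant circles and cantori alike (Theorem 4.4).
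- **Rational plateaus.** Inside a rational plateau of $\bar H'$, we have $e^{-C/h}\le\Lambda_\delta\le e^{-b/h}$ (Theorem 4.5).
- **Sum rule.** Up to $o(\nu)$, the integral $\int_J\Lambda_\delta\,dc$ lies between two explicit multiples of $\nu$ times the increment of $\bar H'$. If the staircase is complete, relaxation is much slower than diffusive for most $c$, yet much faster than diffusive for most rotation numbers (Theorem 4.6).

Near integer rotation numbers we prove only the lower bound in (1.1). For $d\ge2$ we prove only that relaxation cannot be fast: for most $c$ with $\nabla\bar H(c)\notin\mathbb Z^d$, it takes at least of order $1/h$ periods (Theorem 5.2).

Section 2 introduces a coordinate in which the walk is a martingale. Section 3 bounds the rate from both sides for a fixed mesh. Section 4 treats the hyperbolic scaling limit, and Section 5 treats higher dimensions.

### 1.2 Long-time behavior and related literature

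Solutions of the exact time-periodic equation need not converge to a time-1-periodic solution (Fathi–Mather [FM]). On the circle they approach solutions whose period depends on the rotation number (Bernard–Roquejoffre [BR]).

Viscosity restores convergence. For the forced Burgers equation this is due to Sinai [Si] and Jauslin–Kreiss–Moser [JKM]. For the Lax–Friedrichs scheme it is due to Nishida–Soga [NS] and Soga [So1], and to Soga [So2] in the autonomous multi-dimensional case. These works do not identify the rate for small viscosity.

Under hyperbolicity assumptions, the inviscid equation converges exponentially; see Bec–Frisch–Khanin [BFK] and Sánchez-Morgado [SM]. The closest quantitative result that we know is by Khanin–Zhang–Zhang [KZZ]. For a kicked viscous equation governed by a hyperbolic minimizing fixed point, they bound the rate from below uniformly in the viscosity. The rotation vector there is zero. Estimate (1.1) concerns the non-integer rotation numbers, needs no hyperbolicity, and is two-sided.

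Several ideas below are borrowed.

- The title refers to the heuristic of Edwards–Thouless [ET], which compares an inverse diffusion time with the response of an energy to twisted boundary conditions.
- That phase diffusion governs the decay of correlations of a noisy oscillator is classical in physics [St].
- Harmonic coordinates come from homogenization [Ko]. Continuous relatives of (2.4) appear in Evans–Gomes [EG] and Gomes [Go].
- Theorem 3.4 adapts the level-curve argument familiar from planar Harnack inequalities.
- Lemma 3.5 uses compound matrices as in Karlin–McGregor [KM], and the theorem of Kenyon–Okounkov–Sheffield [KOS] on spectral curves of dimer models.

The last tool is needed because the linearized map is not normal, so an approximate eigenfunction does not by itself give an eigenvalue.

## 2. Minimizing random walk and harmonic coordinate

As in [So2], $H\in C^2(\mathbb T^d\times\mathbb T\times\mathbb R^d)$ is superlinear in $p$, $H_{pp}$ is positive definite, and the Lagrangian satisfies $|L_x|\le C(1+|L|)$. For $y\in\mathbb R$ we write $\|y\|=\operatorname{dist}(y,\mathbb Z)$.

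### 2.1 Hamilton–Jacobi equation on grid

Let $h=1/(2N)$ and $\tau=1/(2K)$ with integers $N\ge4$, $K\ge1$, and let $\lambda=\tau/h$. The grid consists of the points $(hn,\tau k)$ with $(n,k)\in\mathbb Z^{d+1}$ and $n^1+\dots+n^d+k$ odd. Its points with a given time form a *level*.

For a grid point $z=(x,t)$ and $\omega\in B=\{\pm e_1,\dots,\pm e_d\}$, put
$$z_\omega=(x+h\omega,\,t-\tau),\qquad D_iv(z)=\frac{v(z_{e_i})-v(z_{-e_i})}{2h},\qquad H(z,p)=H(x,t-\tau,p).$$
The scheme is
$$v(z)=\frac1{2d}\sum_{\omega\in B}v(z_\omega)-\tau H(z,c+Dv(z))+\tau\bar H_\delta(c).\tag{2.1}$$

Fix a bounded open convex set $P\subset\mathbb R^d$ and numbers $R>0$, $a<1$. A solution that is 1-periodic in $x$ is *admissible* if $|H_p(z,c+Dv(z))|_\infty<R$ wherever (2.1) is imposed. We assume throughout:

**(S)** $d\lambda R\le a$, and for each $c\in P$ there are a number $\bar H_\delta(c)$ and an admissible solution $\bar v=\bar v(c)$ of (2.1) that is also 1-periodic in $t$.

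By [So2, Theorems 2.12 and 3.1], there is $\lambda_1>0$ such that (S) holds, with fixed $R$ and $a$, whenever $\lambda$ stays in a compact subinterval of $(0,\lambda_1)$ and $h$ is small. The notation $\delta\to0$ always refers to this regime.

Constants $b,C>0$ are independent of $\delta$ and $c$. An *absolute* constant depends on nothing.

In Sections 4 and 5 we use three known facts.

**(F1)** As $\delta\to0$, $\bar H_\delta\to\bar H$ uniformly on $P$. For fixed $c$, every sequence $\delta\to0$ has a subsequence along which $\bar v(c)$, suitably normalized, converges uniformly to a periodic Lipschitz viscosity solution [So2, Theorems 3.9 and 3.10].

**(F2)** If $d=1$, then $\bar H\in C^1$ [Ma, Be].

**(F3)** For each $c$ there is a periodic $C^1$ function $u$ with $u_t+H(x,t,c+u_x)\le\bar H(c)$, the inequality being strict outside the projected Aubry set [Ms]. Through each point of that set passes an extremal $\gamma$, defined on $\mathbb R$, along which every periodic Lipschitz subsolution $u$ is differentiable in $x$ and satisfies
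$$\tfrac{d}{dt}\big(c\cdot\gamma+u(\gamma,t)-\bar H(c)t\big)=L(\gamma,t,\dot\gamma),\qquad c+u_x(\gamma,t)=L_{\dot x}(\gamma,t,\dot\gamma);$$
see [Fa, CIS].

### 2.2 Harmonic coordinate

Put $\xi(z)=H_p(z,c+D\bar v(z))$. The minimizing random walk jumps from $z$ to $z_\omega$ with probability
$$\rho(z,\omega)=\frac1{2d}-\frac\lambda2\,\omega\cdot\xi(z)\ \ge\ \rho_*:=\frac{1-a}{2d}.$$
Its transition operator is
$$\mathcal Pg(z)=\frac1{2d}\sum_\omega g(z_\omega)-\tau\,\xi(z)\cdot Dg(z).$$
We write $Z_T$ for its position after $T/\tau$ steps, and $X_T$ for the space component.

Modulo $\mathbb Z^{d+1}$ the walk is irreducible, because its steps generate a finite group that acts transitively. Let $m>0$ be its invariant probability and let $\langle\cdot\rangle$ denote the $m$-average. Let $m_t$ be the normalized restriction of $m$ to level $t$.

The linearized time-1 map is the stochastic matrix
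$$Ag(x)=\mathbb E_{(x,0)}\,g(X_1),$$
acting on periodic functions on level $0$.

**Lemma 2.1.** *The number $\bar H_\delta(c)$ in (S) is unique, and $\bar v(c)$ is unique up to a constant. After normalizing $\bar v(c)$ at one point, both are $C^2$ in $c$. With $\alpha=\alpha_\delta(c)=\nabla\bar H_\delta(c)$, the function*
$$\theta(x,t)=x+\nabla_c\bar v(x,t)-\alpha t$$
*satisfies*
$$\mathcal P\theta=\theta,\qquad\alpha=\langle\xi\rangle,\tag{2.2}$$
$$\theta(x+e_i,t)=\theta(x,t)+e_i,\qquad\theta(x,t+1)=\theta(x,t)-\alpha.\tag{2.3}$$
*For $k\in\mathbb R^d$ and $\theta_k=k\cdot\theta$, we have*
$$\nabla^2\bar H_\delta(c)k\cdot k=\langle H_{pp}D\theta_k\cdot D\theta_k\rangle .\tag{2.4}$$

*Proof.* Let $v'$ be another admissible periodic solution, with constant $E'$. By convexity of $H$, the difference $w=v'-\bar v$ satisfies
$$w\le\mathcal Pw+\tau(E'-\bar H_\delta(c)).$$
Averaging gives $E'\ge\bar H_\delta(c)$, and equality follows by symmetry. Since $m>0$, we then have $w=\mathcal Pw$, so $w$ is constant.

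The map $(w,E)\mapsto w-\mathcal Pw-\tau E$ is invertible when $w$ is periodic and vanishes at one fixed point. Admissibility is an open condition, so the implicit function theorem gives the $C^2$ dependence.

Differentiating (2.1) in $c$ gives $\nabla_c\bar v=\mathcal P\nabla_c\bar v-\tau\xi+\tau\alpha$, which proves (2.2). The identities (2.3) are immediate. Differentiating twice in the direction $k$ and averaging gives (2.4). ∎

Thus $M_T=\theta(Z_T)-\theta(Z_0)$ is a martingale. It differs from $X_T-X_0+\alpha T$ by a term bounded uniformly in $T$. Define the diffusion constant
$$\sigma_k^2=\frac1\tau\Big\langle\sum_\omega\rho(z,\omega)\big(\theta_k(z_\omega)-\theta_k(z)\big)^2\Big\rangle .$$
For every level $t$ and every integer $T\ge1$,
$$\mathbb E_{m_t}(k\cdot M_T)^2=\sigma_k^2T.\tag{2.5}$$

For $d=1$, write $\sigma=\sigma_1$. One step has variance $(1-\lambda^2\xi^2)h^2(D\theta)^2$. Also $D\theta$ has arithmetic mean $1$ on each level. Hence (2.4) gives $\bar H''_\delta>0$ and
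$$\sigma^2=2\nu\big\langle(1-\lambda^2\xi^2)(D\theta)^2\big\rangle=2\nu\,\kappa_\delta(c)\,\bar H_\delta''(c),\qquad\kappa_-\le\kappa_\delta(c)\le\kappa_+ .\tag{2.6}$$
Here $\kappa_-=(1-a^2)/\max H_{pp}$ and $\kappa_+=1/\min H_{pp}$, with the extrema taken over $\{|H_p|\le R\}$.

## 3. Relaxation rate – one-dimensional case

In Sections 3 and 4 we take $d=1$. In this section $\delta$ and $c$ are fixed.

### 3.1 Fluctuation of minimizing random walk

Put $f_T(z)=(\mathbb E_zM_T^2)^{1/2}$. This is a periodic function of $z$.

**Lemma 3.1.** *Let $z=(x,t)$ and $z'=(x',t)$ with $x\le x'\le x+1$. Then $\Delta=\theta(z')-\theta(z)$ lies in $[0,1]$, and*
$$|f_T(z)-f_T(z')|^2\le\Delta(1-\Delta).$$
*Consequently the jumps of $M$ are at most $1$, and for every $z$ and every integer $T\ge1$,*
$$|f_T(z)-\sigma\sqrt T|\le\tfrac12 .\tag{3.1}$$

*Proof.* Run walks from $z$ and $z'$ independently until $X'-X\in\{0,1\}$, and let them take the same steps afterwards. The difference $X'-X$ lies in $2h\mathbb Z$ and changes by at most $2h$ per step. Hence it stays in $[0,1]$, and it is absorbed almost surely.

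The bounded martingale $\theta(Z'_T)-\theta(Z_T)$ therefore converges to $0$ or $1$. So it takes values in $[0,1]$, and its variance is at most $\Delta(1-\Delta)$. Minkowski's inequality gives the first estimate, and (3.1) then follows from (2.5).

Finally, $\theta(z)$ lies between $\theta(z_{-1})$ and $\theta(z_{1})$, which differ by at most $1$. ∎

**Lemma 3.2.** *If $\ell$ bounds both $\sup_zf_T(z)$ and the jumps of $M$, then $\mathbb E_ze^{|M_T|/(6\ell)}\le3$ for every $z$.*

*Proof.* This is the John–Nirenberg argument. By Kolmogorov's inequality, $|M|$ reaches $2\ell$ by time $T$ with probability at most $1/4$. When it first does so, it is less than $3\ell$. The strong Markov property gives
$$\mathbb P_z\Big(\max_{t\le T}|M_t|\ge3\ell j\Big)\le4^{-j}.$$
The expectation is therefore at most $\sum_{j\ge0}4^{-j}e^{(j+1)/2}<3$. ∎

**Lemma 3.3.** *There is an absolute constant $p_0\in(0,\frac12]$ with the following property. If $T$ is an integer and $\sigma^2T\ge9/4$, then for every $z$ and every $y\in\mathbb R$,*
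$$f_T(z)\ge1,\qquad\mathbb P_z\big(|M_T-y|>f_T(z)/2\big)\ge p_0 .$$

*Proof.* By (3.1), $f_T(z)\ge1$, and Lemma 3.2 applies with $\ell=\sigma\sqrt T+\frac12\le2f_T(z)$. Thus $Y=M_T-y$ satisfies $\mathbb E_zY^2=f_T(z)^2+y^2$ and $\mathbb E_zY^4\le C(\mathbb E_zY^2)^2$, with $C$ absolute. Apply the Paley–Zygmund inequality to $Y^2$. ∎

### 3.2 Contraction of solution map

**Theorem 3.4.** *There is an absolute constant $b_0>0$ such that every admissible solution $v$ of (2.1) on $\{t\ge0\}$ satisfies*
$$\operatorname{osc}(v-\bar v)(\cdot,t)\le2e^{-b_0\min(1,\sigma^2)\,t}\operatorname{osc}(v-\bar v)(\cdot,0).$$
*Moreover, $\Lambda_\delta(c)\ge b_0\min(1,\sigma^2)$.*

*Proof.* The function $w=v-\bar v$ has two properties.

- Convexity of $H$ gives $w\le\mathcal Pw$.
- The mean value theorem and admissibility show that $w(z)$ is a convex combination of $w(z_{1})$ and $w(z_{-1})$. In particular, the maximum of $w$ does not increase with time and its minimum does not decrease.

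Let $T=\lceil9/(4\sigma^2)\rceil$, and let $z^*=(x^*,T)$ minimize $w$ on level $T$. By the second property, there is a deterministic path $\Gamma$ from $z^*$ down to level $0$, with steps $\pm h$, along which $w\le w(z^*)$.

Start the walk at $z=(x,T)$ with $x^*\le x\le x^*+1$. Stop it when it meets $\Gamma$ or $\Gamma+1$, or when it reaches level $0$. It cannot cross either path without meeting it. If it meets neither, then monotonicity of $\theta$ confines $M_T$ to a deterministic interval of length $1$. By Lemma 3.3, the walk therefore meets one of the two paths with probability $p\ge p_0$.

Optional stopping for the submartingale $w(Z)$ gives
$$w(z)\le p\,w(z^*)+(1-p)\max w(\cdot,0).$$
Since $w(z^*)\ge\min w(\cdot,0)$, we obtain
$$\operatorname{osc}w(\cdot,T)\le(1-p_0)\operatorname{osc}w(\cdot,0).$$
As $T\le4\max(1,\sigma^{-2})$, iteration proves the first assertion with $b_0=p_0/4$.

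Solutions of $w=\mathcal Pw$ have the same two properties. So $A^T$ contracts the oscillation by the factor $1-p_0$, and $|\mu_2|^T\le1-p_0$. ∎

### 3.3 Eigenvalues of linearized solution map

For $\zeta\in\mathbb C\setminus\{0\}$, let $A(\zeta)$ be the operator $g\mapsto\mathbb E_{(\cdot,0)}g(X_1)$ on the $N$-dimensional space of functions with $g(x+1)=\zeta g(x)$. Thus $A=A(1)$. List its eigenvalues with multiplicity so that $|\mu_1(\zeta)|\ge\dots\ge|\mu_N(\zeta)|$.

We use the following result of [KOS, Section 5]; see also [KO, §2.2.2 and Theorem 1].

**Theorem (Kenyon–Okounkov–Sheffield).** *Give the honeycomb lattice positive edge weights that are invariant under a rank two lattice of translations. Let $\mathsf K$ be the weighted adjacency operator from black to white vertices. The pairs of Floquet multipliers $(\zeta,\mu)\in(\mathbb C\setminus\{0\})^2$ for which $\mathsf K$ has a nonzero kernel form a Harnack curve. In particular, each torus $\{|\zeta|=r_1,\ |\mu|=r_2\}$ contains at most two such pairs.*

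**Lemma 3.5.** *If $1\le j<N$ and $(-1)^j\zeta\notin[0,\infty)$, then $|\mu_j(\zeta)|>|\mu_{j+1}(\zeta)|$.*

*Proof.* Label the points of successive levels by integers, so that the step $-h$ keeps the label and the step $+h$ raises it by one. Then
$$A(\zeta)=A_1\cdots A_{2K}\,S^{-K},\qquad A_k=\operatorname{diag}\rho(\cdot,-1)+\operatorname{diag}\rho(\cdot,1)\,S .$$
Here $S$ is the cyclic shift matrix with its corner entry replaced by $\zeta$, and $A_k$ uses the probabilities of the $k$-th step.

*Real $\zeta$.* In this case $(-1)^{j-1}\zeta>0$. Index the $j$-th exterior powers by the $j$-element subsets of $\mathbb Z/N$. An element passing the corner contributes the factor $(-1)^{j-1}\zeta$. Hence $\bigwedge^jS$ is a permutation matrix with positive weights, and $\bigwedge^jA_k$ is nonnegative. An entry of $\bigwedge^jA_k$ is positive exactly when the second subset arises from the first by advancing some elements one site without collision.

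Advancing all elements in $K$ of the steps, and none in the others, shows that $\bigwedge^jA(\zeta)$ has positive diagonal. One of the idle steps can instead advance a single element to a vacant site, and such moves connect all subsets. So $\bigwedge^jA(\zeta)$ is primitive. The Perron–Frobenius theorem gives
$$|\mu_1\cdots\mu_j|>|\mu_1\cdots\mu_{j-1}\mu_{j+1}|,$$
as required.

*Non-real $\zeta$.* No eigenvalue vanishes, because
$$\det A_k=\prod\rho(\cdot,-1)+(-1)^{N-1}\zeta\prod\rho(\cdot,1)\ne0 .$$

Take a white and a black copy of the grid. Join the white vertex $z$ to the black vertices $z,z_1,z_{-1}$ with weights $1,\rho(z,1),\rho(z,-1)$. This is a honeycomb lattice with $\mathsf K=1+\mathcal P$. Multiplication by the periodic function $(-1)^{t/\tau}$ conjugates $\mathsf K$ to $1-\mathcal P$. The curve in the cited theorem therefore consists of the pairs $(\zeta,\mu)$ with $\mu$ a nonzero eigenvalue of $A(\zeta)$.

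Suppose that two distinct eigenvalues $\mu,\mu'$ had the same modulus. Then $(\zeta,\mu)$, $(\zeta,\mu')$ and $(\bar\zeta,\bar\mu)$ would be three points of the curve on one torus. Hence distinct eigenvalues have distinct moduli.

It remains to exclude multiple eigenvalues. By conjugation we may work in the upper half-plane. Outside a finite set, the distinct eigenvalues are locally holomorphic, with locally constant multiplicities. Ordering them by modulus makes them single-valued. If one multiplicity exceeded $1$, we would have $|\mu_i|\equiv|\mu_{i+1}|$ for some $i$. Letting $\zeta\to(-1)^{i-1}$ would contradict the real case.

So $\mu_{j+1}/\mu_j$ is holomorphic with modulus less than $1$ outside a finite set. The singularities are removable, and the maximum principle gives strict inequality there too. ∎

For $s\in\mathbb C$, put $\beta_i(s)=e^{s\alpha}\mu_i(e^s)$. By (2.3), $M_1=\theta(X_1,0)-\theta(x,0)+\alpha$ for the walk from $(x,0)$. Conjugation by $e^{s\theta(\cdot,0)}$ thus shows that the $\beta_i(s)$ are the eigenvalues of
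$$g\mapsto\mathbb E_{(\cdot,0)}\big[e^{sM_1}g(X_1)\big]$$
on periodic functions. For every integer $T\ge1$, it follows that
$$|\beta_1(s)|^T\le\max_z\mathbb E_ze^{(\operatorname{Re}s)M_T},\qquad\beta_1(s)^T\ge\min_z\mathbb E_ze^{sM_T}\ \text{ if }s\in\mathbb R.\tag{3.2}$$

We now transport the eigenvalue $\beta_1(0)=1$ along the imaginary axis, through the rectangles
$$\Omega_j=\big\{s:\ |\operatorname{Re}s|\le\tfrac1{24},\ \ |\operatorname{Im}s-(j-1)\pi|\le\tfrac{3\pi}4\big\}.$$

**Proposition 3.6.** *Let $\sigma\le1$ and $1\le j<N$. There is $C_j$, depending only on $j$, such that*
$$\min_{i\le j}|\beta_i(s)-1|\le C_j\sigma^2\qquad(s\in\Omega_j).$$

*Proof.* Apply Lemma 3.2 with $T=\lceil\sigma^{-2}\rceil$ and $\ell=2$. By (3.2), $|\beta_1(s)|\le3^{\sigma^2}<e^{2\sigma^2}$ for $|\operatorname{Re}s|\le1/12$. So the numbers $\tilde\beta_i=e^{-2\sigma^2}\beta_i$ lie in the unit disc.

We show by induction on $j$ that, for $s\in\Omega_j$, one of $\tilde\beta_1(s),\dots,\tilde\beta_j(s)$ lies within hyperbolic distance $L_j$ of $e^{-2\sigma^2}$, where $L_j$ depends only on $j$.

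Let $s_1=0$. For $j\ge2$, let $s_j=(j-\frac32)\pi i$, which lies in $\Omega_{j-1}\cap\Omega_j$. Among $\tilde\beta_1(s_j),\dots,\tilde\beta_j(s_j)$, choose a number $y$ within hyperbolic distance $L_{j-1}$ of $e^{-2\sigma^2}$, where $L_0=0$. Put
$$F(s)=\prod_{i\le j}\frac{\tilde\beta_i(s)-y}{1-\bar y\,\tilde\beta_i(s)} .$$

On the open rectangle $|\operatorname{Re}s|<1/12$, $|\operatorname{Im}s-(j-1)\pi|<\pi$, Lemma 3.5 separates the first $j$ eigenvalues from the others. Since $F$ is symmetric in them, it is holomorphic there. Also $|F|<1$ and $F(s_j)=0$.

The Schwarz lemma gives $|F|\le q_j<1$ on $\Omega_j$, with $q_j$ depending only on $j$. At each point of $\Omega_j$, some factor of $F$ therefore has modulus at most $q_j^{1/j}$. The corresponding $\tilde\beta_i(s)$ is at bounded hyperbolic distance from $y$, which completes the induction.

Finally, the hyperbolic disc of radius $L_j$ about $e^{-2\sigma^2}$ has Euclidean diameter at most $C(L_j)(1-e^{-2\sigma^2})$. ∎

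**Theorem 3.7.** *There is an absolute constant $C_0$ such that:*

1. *The matrix $A$ has an eigenvalue within distance $C_0\sigma^2$ of $e^{2\pi i\alpha}$.*
2. *If $\|\alpha\|\ge C_0\sigma^2$, then $\Lambda_\delta(c)\le2C_0\sigma^2$.*

*Proof.* Let $C_0=\max(2,C_3)$. If $\sigma>1$, the eigenvalue $1$ satisfies claim 1. Otherwise, Proposition 3.6 with $j=3$ and $s=2\pi i$ gives an eigenvalue within $C_3\sigma^2$ of $e^{-2\pi i\alpha}$. Its conjugate is also an eigenvalue.

In claim 2, this eigenvalue differs from $1$, because $|e^{2\pi i\alpha}-1|\ge4\|\alpha\|$. Hence $|\mu_2|\ge1-C_0\sigma^2$. Since $C_0\sigma^2\le\frac12$, the claim follows. ∎

## 4. Hyperbolic scaling limit – one-dimensional case

By (F1), (F2) and convexity, $\alpha_\delta\to\bar H'$ locally uniformly on $P$ as $\delta\to0$.

### 4.1 Two-sided estimate of relaxation rate

**Lemma 4.1.** *If $c,c+\nu\in P$, then*
$$\sigma^2(c)\le C\big(\alpha_\delta(c+\nu)-\alpha_\delta(c)\big).$$
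*In particular, $\sigma\to0$ locally uniformly on $P$ as $\delta\to0$.*

*Proof.* Put $\phi_c=cx+\bar v(c)-\bar H_\delta(c)t$, so that $\partial_c\phi_c=\theta$. Define
$$W=\frac{\phi_{c+\nu}-\phi_c}{\nu},\qquad\eta=\frac{\bar H_\delta(c+\nu)-\bar H_\delta(c)}{\nu}-\alpha_\delta(c).$$
Then $0<\eta\le\alpha_\delta(c+\nu)-\alpha_\delta(c)\le2R$.

The function $W-\theta+\eta t$ is periodic, so $\langle\mathcal PW-W\rangle=\tau\eta$. Its oscillation on each level is at most $1$, because Lemma 3.1 shows that both $W$ and $\theta$ are nondecreasing in $x$, with increment $1$ per period.

By (2.1) and convexity,
$$\mathcal PW-W\ge\frac{\tau\nu}{2\kappa_+}(DW)^2=\frac{h^2}{4\kappa_+}(DW)^2 .$$
One step of $W(Z)$ has variance at most $h^2(DW)^2$. Start the walk from $m_0$, and write the Doob decomposition $W(Z_T)-W(Z_0)=M'_T+V_T$. For integer $T$ we obtain
$$V_T\ge0,\qquad\mathbb EV_T=\eta T,\qquad\mathbb E(M_T')^2\le4\kappa_+\eta T .$$
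Hence $\mathbb E|M_T|\le2\sqrt{\kappa_+\eta T}+2\eta T+1$. This is bounded for $T=\lceil1/\eta\rceil$.

If $\sigma^2T\ge9/4$, then Lemma 3.3 and (3.1) give $\mathbb E|M_T|\ge\frac{p_0}2(\sigma\sqrt T-\frac12)$. In either case $\sigma^2T\le C$, and so $\sigma^2\le C\eta$. ∎

**Theorem 4.2.** *Let $J\subset P$ be a compact interval with $\bar H'(J)\cap\mathbb Z=\emptyset$. For all sufficiently small $\delta$ and all $c\in J$,*
$$2b_0\kappa_-\,\nu\bar H_\delta''(c)\ \le\ \Lambda_\delta(c)\ \le\ 4C_0\kappa_+\,\nu\bar H_\delta''(c).$$
*Moreover, every admissible solution satisfies*
$$\operatorname{osc}(v-\bar v)(\cdot,t)\le2e^{-2b_0\kappa_-\nu\bar H_\delta''(c)\,t}\operatorname{osc}(v-\bar v)(\cdot,0).$$

*Proof.* By Lemma 4.1, $\sigma\le1$ and $C_0\sigma^2\le\|\alpha_\delta\|$ on $J$ for small $\delta$. Combine Theorems 3.4 and 3.7 with (2.6). ∎

The exponent in the last estimate is optimal up to a constant factor. Indeed, differentiation at $\bar v$ shows that no such estimate can hold with a rate larger than $\Lambda_\delta(c)$.

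### 4.2 Irrational rotation number

In this subsection $\delta\to0$ and $c_\delta\to c_*\in P$, where $\alpha_*=\bar H'(c_*)$ is irrational. All discrete objects are taken at $c_\delta$. Thus $\alpha\to\alpha_*$ and $\sigma\to0$.

**Lemma 4.3.** *If $T=T_\delta\ge1$ are integers with $\sigma^2T$ bounded, then $\sup_z|f_T(z)^2-\sigma^2T|\to0$.*

*Proof.* Choose any levels $t=t_\delta$, and let $\pi_\delta$ be the law of $\theta \bmod 1$ under $m_t$. By stationarity and (2.3), $\theta(Z_0)+M_1-\alpha$ also has law $\pi_\delta$ modulo $1$. The Fourier coefficients therefore satisfy
$$|e^{2\pi ik\alpha}-1|\,|\hat\pi_\delta(k)|\le2\pi|k|\sigma .$$
So $\pi_\delta$ converges to Lebesgue measure.

By Lemma 3.1, on level $t$ we have $f_T=F_T\circ\theta$, where
$$F_T(y)=\min_{z\text{ on level }t}\big(f_T(z)+\|y-\theta(z)\|^{1/2}\big).$$
These functions are bounded and equicontinuous on $\mathbb T$. Pass to any subsequence along which $F_T\to F$ uniformly and $\sigma^2T$ converges. By (2.5), $\int F^2=\lim\sigma^2T$.

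For $T=1$ this gives $F=0$. Since the levels were arbitrary, $\sup f_1\to0$.

For general $T$, split the time $T+1$ in the two possible orders:
$$f_1(z)^2+\mathbb E_zf_T(Z_1)^2=f_T(z)^2+\mathbb E_zf_1(Z_T)^2 .$$
Here $f_T(Z_1)=F_T(\theta(z)+M_1-\alpha)$. The values of $\theta$ become dense modulo $1$, so the limit satisfies $F(y-\alpha_*)^2=F(y)^2$. As $\alpha_*$ is irrational, $F^2$ is the constant $\lim\sigma^2T$. ∎

**Theorem 4.4.** *Let $c_\delta\to c_*\in P$ with $\bar H'(c_*)$ irrational, and fix $n\ge1$. As $\delta\to0$, the $2n+1$ eigenvalues of $A$ of largest modulus are*
$$e^{2\pi ik\alpha}\big(1-2\pi^2k^2\sigma^2+o(\sigma^2)\big),\qquad|k|\le n .$$
*In particular,*
$$\Lambda_\delta(c_\delta)=(1+o(1))\,2\pi^2\sigma^2=(1+o(1))\,4\pi^2\nu\,\kappa_\delta(c_\delta)\,\bar H_\delta''(c_\delta).$$

*Proof.* We first treat real $s$ with $|s|\le1/24$. Fix $\varepsilon\in(0,1)$ and let $T=\lceil\varepsilon/\sigma^2\rceil$. The jumps of $M$ are at most $\rho_*^{-1/2}\sup f_1$, which tends to $0$. By Lemma 4.3, we may apply Lemma 3.2 with $\ell=2\sqrt\varepsilon$ for small $\delta$. Taylor's formula then gives, uniformly in $z$,
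$$\mathbb E_ze^{sM_T}=1+\tfrac12s^2\varepsilon+O(\varepsilon^{3/2})+o(1).$$
Insert this in (3.2), and let first $\delta\to0$ and then $\varepsilon\to0$. We obtain
$$\frac{\beta_1(s)-1}{\sigma^2}\to\frac{s^2}2\qquad(-\tfrac1{24}\le s\le\tfrac1{24}).\tag{4.1}$$

Next let $j\le2n+1$, $s\in\Omega_j$ and $0\le l<j$. The point $s-2\pi il$, or its conjugate, lies in $\Omega_{j'}$ with $j'=|j-1-2l|+1\le j$. Replacing $s-2\pi il$ by $s$ multiplies each $\beta_i$ by $e^{2\pi il\alpha}$.

Put $C=\max_{j\le2n+1}C_j$. By Proposition 3.6, each of the $j$ discs of radius $C\sigma^2$ about the points $e^{2\pi il\alpha}$, $0\le l<j$, contains one of $\beta_1(s),\dots,\beta_j(s)$. For small $\delta$ these discs are disjoint, so each contains exactly one.

Call $\beta(s)$ the one in the disc about $1$. By Lemma 3.5 it is a simple eigenvalue, and it is holomorphic inside $\Omega_j$. The definitions agree on $\Omega_j\cap\Omega_{j+1}$. Hence the functions $(\beta-1)/\sigma^2$ are holomorphic and uniformly bounded inside $\bigcup_{j\le2n+1}\Omega_j$. By (4.1) and Vitali's theorem, they converge there to $s^2/2$.

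Take $s=2\pi ik\in\Omega_{2k+1}$ with $0\le k\le n$. Then
$$e^{-2\pi ik\alpha}\big(1-2\pi^2k^2\sigma^2+o(\sigma^2)\big)$$
is among the first $2n+1$ eigenvalues of $A$. By Lemma 3.5, this set of eigenvalues is closed under conjugation. We have thus found $2n+1$ distinct elements of it. ∎

### 4.3 Rational plateau

**Theorem 4.5.** *Suppose that $\bar H'$ is constant on an open interval $I\subset P$, with value $y\in\mathbb Q\setminus\mathbb Z$. For every compact interval $J\subset I$ there are $b,C>0$ such that*
$$e^{-C/h}\le\Lambda_\delta(c)\le e^{-b/h}$$
*for all $c\in J$ and all sufficiently small $\delta$.*

*Proof.* Modulo periods, any grid point can be reached from any other in at most $N+2K$ steps. So $m\ge e^{-C/h}$. Since $\max D\theta\ge1$, the lower bound follows from (2.6) and Theorem 3.4.

For the upper bound we show that, for each fixed $c\in I$,
$$\limsup_{\delta\to0}h\log|\alpha_\delta(c)-y|<0.\tag{4.2}$$
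This suffices. Apply (4.2) at one point on each side of $J$, and use the monotonicity of $\alpha_\delta$, Lemma 4.1 and Theorem 3.7.

It is enough to find, within every sequence $\delta\to0$, a subsequence satisfying (4.2). By (F1), we may therefore assume that $\bar v(c)$ converges uniformly to a viscosity solution $u$.

*Step 1: a barrier for the exact equation.* Choose $\eta\neq0$ with $c'=c+2\eta\in I$. Let $u_0$ and $u_1$ be the $C^1$ subsolutions given by (F3) for $c$ and $c'$. Put
$$\Phi=cx+u-\bar H(c)t,\qquad\Psi=\tfrac12\big(cx+u_0-\bar H(c)t\big)+\tfrac12\big(c'x+u_1-\bar H(c')t\big),$$
and let $U=\Psi-\Phi$. Then $U-\eta(x-yt)$ is periodic.

The function $r=-\Psi_t-H(x,t,\Psi_x)$ is continuous, periodic and nonnegative. By strict convexity, a zero of $r$ lies in both Aubry sets and satisfies $c+\partial_xu_0=c'+\partial_xu_1$. The two extremals given by (F3) through that point then coincide. Along this extremal, $U$ is constant and $U_x=0$.

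Consequently $U(\{r=0\})$ consists of critical values of the Lipschitz function $U(\cdot,0)$, and so it has measure zero.

Let $q$ be the denominator of $y$, and put $\ell=|\eta|/q$. Modulo $\ell$, the function $U$ is continuous on $\mathbb T^2$. Hence the image of $\{r=0\}$ is a compact proper subset of $\mathbb R/\ell\mathbb Z$. We can therefore choose $\varepsilon>0$ and $j_0<j_1<j_0+\ell$ such that $r\ge2\varepsilon$ wherever $U$ is within $2\varepsilon$ of
$$\mathcal I=[j_0,j_1]+\ell\mathbb Z .$$

*Step 2: the barrier on the grid.* Put $\Phi_\delta=cx+\bar v(c)-\bar H(c)t$ and $U_\delta=\Psi-\Phi_\delta$. Then $U_\delta-U\to0$ uniformly. By (2.1), one step of the walk changes $U_\delta$ by at most $Ch$.

The derivatives of $\Psi$ are uniformly continuous, $h/\tau$ is bounded, and $\bar H_\delta(c)\to\bar H(c)$. Therefore, uniformly on the grid,
$$\mathcal PU_\delta-U_\delta=\tau\big[H(z,D\Psi)-H(z,D\Phi_\delta)-\xi DU_\delta+r+o(1)\big]\ge\tau\,(r+o(1)).$$
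For small $\delta$, the right side is at least $\tau\varepsilon$ wherever $U_\delta$ is within $\varepsilon$ of $\mathcal I$. For a small $b>0$ independent of $\delta$, we get at those points
$$\mathcal Pe^{-bU_\delta/h}\le(1-b\lambda\varepsilon+Cb^2)\,e^{-bU_\delta/h}\le e^{-bU_\delta/h}.\tag{4.3}$$

*Step 3: the current through the barrier.* Let $G_0(s)=\max(0,\,1-e^{-b(s-j_0)/h})$ and $\epsilon_h=e^{-b(j_1-j_0)/h}$. Define a continuous function $G$ on $\mathbb R$ as follows:

- $G=G_0$ on $[j_0,j_1]$;
- $G$ is constant on $[j_1,j_0+\ell]$;
- $G(s+\ell)=G(s)+1-\epsilon_h$.

Near $[j_0,j_1]$ we have $G_0-\epsilon_h\le G\le G_0$, and (4.3) gives $\mathcal PG_0(U_\delta)\ge G_0(U_\delta)$. The same argument applies near each translate of this interval. Away from $\mathcal I$, the function $G$ is locally constant. Hence
$$\mathcal PG(U_\delta)-G(U_\delta)\ge-\epsilon_h\quad\text{everywhere.}$$

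The function $G(U_\delta)$ differs from $(1-\epsilon_h)\,q\operatorname{sgn}(\eta)\,(x-yt)$ by a bounded function. Sum the last inequality along the walk up to time $T$, divide by $T$, and let $T\to\infty$. This gives
$$(1-\epsilon_h)\,q\operatorname{sgn}(\eta)\,\big(\alpha_\delta(c)-y\big)\le\epsilon_h/\tau .$$
Both signs of $\eta$ are available, so (4.2) follows. ∎

### 4.4 Sum rule

**Theorem 4.6.** *Let $J=[c_1,c_2]\subset P$ satisfy $\bar H'(J)\cap\mathbb Z=\emptyset$, and put $\Delta=\bar H'(c_2)-\bar H'(c_1)$. As $\delta\to0$, the following hold.*

1. *We have*
$$\kappa_-\Delta-o(1)\ \le\ \frac1{4\pi^2\nu}\int_J\Lambda_\delta(c)\,dc\ \le\ \kappa_+\Delta+o(1).$$
2. *Suppose that the staircase is complete on $J$, that is, $\bar H''=0$ almost everywhere on $J$. Then, for every $\ell>0$, the Lebesgue measures of the sets*
$$\{c\in J:\ \Lambda_\delta(c)\ge\nu/\ell\}\qquad\text{and}\qquad\{\alpha_\delta(c):\ c\in J,\ \Lambda_\delta(c)\le\ell\nu\}$$
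*both tend to zero.*

*Proof.* 1. By (2.6), the substitution $y=\alpha_\delta(c)$ gives
$$\frac1{4\pi^2\nu}\int_J\Lambda_\delta\,dc=\int_{\alpha_\delta(J)}\frac{\Lambda_\delta}{2\pi^2\sigma^2}\,\kappa_\delta\,dy .$$
The quotient in the integrand is bounded, by Theorem 4.2. For irrational $y$ in the interior of $\bar H'(J)$, it tends to $1$, by Theorem 4.4 applied along subsequences of $c_\delta=\alpha_\delta^{-1}(y)$. Bounded convergence proves the claim.

2. The measure $d\bar H'$ is singular on $J$. Given $\varepsilon>0$, choose a finite union of intervals $O\subset J$ with $|O|<\varepsilon$ and $d\bar H'(J\setminus O)<\varepsilon$. Since $\alpha_\delta\to\bar H'$ uniformly on $J$, we have $\int_{J\setminus O}\bar H_\delta''\,dc<\varepsilon$ for small $\delta$.

By Theorem 4.2 and Markov's inequality, the first set has measure at most $\varepsilon+C\ell\varepsilon$. The measure of the second set is the integral of $\bar H_\delta''$ over $\{c\in J:\Lambda_\delta\le\ell\nu\}$. The part inside $O$ is at most $C\ell\varepsilon$, and the part outside is at most $\varepsilon$. ∎

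For $H=\frac12p^2+V(x,t)$ we have $\kappa_-=1-a^2$ and $\kappa_+=1$. Thus, up to the CFL factor $1-a^2$, the integrated rate is $4\pi^2\nu$ per unit of rotation number, whatever the potential.

## 5. Relaxation time – multi-dimensional case

Now let $d\ge1$. For $d\ge2$, the central differences $D\theta_k$ no longer determine the increments of $\theta_k$. An additional argument is needed to recover the upper bound in (2.6).

**Proposition 5.1.** *For all $k\in\mathbb R^d$, we have $\sigma_k^2\le C\nu\,\nabla^2\bar H_\delta(c)k\cdot k$.*

*Proof.* Write $g=\theta_k$, $S_\omega F(z)=F(z_\omega)$ and $\|F\|_m=\langle|F|^2\rangle^{1/2}$. For periodic $F$, invariance of $m$ gives
$$\Big\langle\sum_\omega\rho(\cdot,\omega)(S_\omega F)^2\Big\rangle=\|F\|_m^2 .\tag{5.1}$$
In particular, $\|S_\omega F\|_m\le\rho_*^{-1/2}\|F\|_m$.

In the real polynomial ring in the $2d$ variables $S_\omega$, let $\mathcal J$ be the ideal generated by
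$$S_{e_i}-S_{-e_i},\qquad1-\frac1{2d}\sum_\omega S_\omega,\qquad S_{e_i}S_{-e_i}-S_{e_1}S_{-e_1}.$$
These operators send $g$ to $2hD_ig$, $-\tau\xi\cdot Dg$ and $0$, respectively. Therefore
$$\|Qg\|_m\le C_Q\,h\|Dg\|_m\qquad(Q\in\mathcal J).\tag{5.2}$$

The common complex zeros of $\mathcal J$ are the points
$$S_{\pm e_i}=\epsilon_ir_\epsilon,\qquad r_\epsilon=\frac d{\sum_j\epsilon_j},\qquad\epsilon\in\{\pm1\}^d,\quad\sum_j\epsilon_j>0 .$$
Each zero is simple. Indeed, the first and third families of equations force a tangent vector to be a multiple of the point itself, and the second equation then forces it to vanish. So $\mathcal J$ contains every polynomial that vanishes at these points.

For $\epsilon\ne(1,\dots,1)$, let $Q_\epsilon$ be a polynomial equal to $1$ at the corresponding zero and to $0$ at the others. It vanishes when all $S_\omega=1$, so $F=Q_\epsilon g$ is periodic. Moreover, $(S_{\pm e_i}-\epsilon_ir_\epsilon)Q_\epsilon\in\mathcal J$. By (5.1) and (5.2),
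$$r_\epsilon\|F\|_m\le\|F\|_m+Ch\|Dg\|_m .$$
As $r_\epsilon>1$, we get $\|F\|_m\le Ch\|Dg\|_m$.

Modulo $\mathcal J$, each $S_\omega-1$ is a linear combination of these $Q_\epsilon$. Hence $\|(S_\omega-1)g\|_m\le Ch\|Dg\|_m$, and so $\sigma_k^2\le C\nu\|Dg\|_m^2$. Now apply (2.4). ∎

Let the relaxation time $n_\delta(c)$ be the least integer $n$ such that $\operatorname{osc}A^ng\le\frac14\operatorname{osc}g$ for all real periodic $g$. By differentiation at $\bar v$, the nonlinear scheme needs at least this many periods to reduce $\operatorname{osc}(v-\bar v)$ by a factor $4$ for all data near $\bar v$.

**Theorem 5.2.**

1. *If $k\in\mathbb Z^d$ and $k\cdot\alpha_\delta(c)\notin\mathbb Z$, then*
$$n_\delta(c)+\frac1{4\|k\cdot\alpha_\delta(c)\|}\ \ge\ \frac{b}{\nu\,\nabla^2\bar H_\delta(c)k\cdot k}.$$
2. *Let $Q\subset P$ be a closed cube with sides parallel to the axes. Let $Q'$ be the set of $c\in Q$ at which $\nabla\bar H(c)$ exists and is not in $\mathbb Z^d$. There is $C>0$ such that, for every $\varepsilon>0$,*
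$$\limsup_{\delta\to0}\big|\{c\in Q':\ n_\delta(c)\le\varepsilon/\nu\}\big|\le C\varepsilon .$$

*Proof.* 1. Let $g=e^{2\pi i\theta_k(\cdot,0)}$, which is periodic by (2.3). Put
$$I_n=\sum m_0\,\bar g\,A^ng=e^{-2\pi in\,k\cdot\alpha}\,\mathbb E_{m_0}e^{2\pi ik\cdot M_n}.$$
By (2.5) and Taylor's formula, $|I_n-e^{-2\pi in\,k\cdot\alpha}|\le2\pi^2\sigma_k^2n$.

Take $n=n_\delta(c)$. Applying the definition to all real projections of $g$ shows that the range of $A^ng$ has diameter at most $\frac12$. For every $l\ge0$, the values of $A^{n+l}g$ lie in the convex hull of this range. So $|I_{n+l}-I_n|\le\frac12$.

Choose $l=\lfloor1/(2\|k\cdot\alpha\|)\rfloor$. Then $|e^{2\pi il\,k\cdot\alpha}-1|\ge\sqrt2$, and we obtain
$$\sqrt2\le\tfrac12+2\pi^2\sigma_k^2(2n+l).$$
Proposition 5.1 completes the proof of claim 1.

2. Since $|\alpha_\delta|_\infty<R$, we have $\int_Q\partial_i^2\bar H_\delta\,dc\le C$. By (F1) and convexity, $\alpha_\delta(c)\to\nabla\bar H(c)$ at each $c\in Q'$.

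Outside a subset of $Q'$ whose measure tends to zero, some index $i$ therefore satisfies $1/\|\alpha^i_\delta(c)\|\le\varepsilon/\nu$. If also $n_\delta(c)\le\varepsilon/\nu$, then claim 1 with $k=e_i$ gives $\partial_i^2\bar H_\delta(c)\ge b/(2\varepsilon)$. Markov's inequality proves the claim. ∎

## References

[BFK] J. Bec, U. Frisch, K. Khanin, Kicked Burgers turbulence, J. Fluid Mech. 416 (2000).

[Be] P. Bernard, The asymptotic behaviour of solutions of forced Burgers equation on the circle, Nonlinearity 18 (2005).

[BR] P. Bernard, J.-M. Roquejoffre, Convergence to time-periodic solutions in Hamilton–Jacobi equations on the circle, arXiv:math/0303351.

[CIS] G. Contreras, R. Iturriaga, H. Sánchez-Morgado, Weak solutions of the Hamilton–Jacobi equation for time periodic Lagrangians, arXiv:1307.0287.

[ET] J. T. Edwards, D. J. Thouless, Numerical studies of localization in disordered systems, J. Phys. C 5 (1972).

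[EG] L. C. Evans, D. Gomes, Effective Hamiltonians and averaging for Hamiltonian dynamics I, Arch. Ration. Mech. Anal. 157 (2001).

[Fa] A. Fathi, Weak KAM Theorem in Lagrangian Dynamics, lecture notes.

[FM] A. Fathi, J. Mather, Failure of convergence of the Lax–Oleinik semi-group in the time-periodic case, Bull. Soc. Math. France 128 (2000).

[Go] D. Gomes, A stochastic analogue of Aubry–Mather theory, Nonlinearity 15 (2002).

[JKM] H. R. Jauslin, H. O. Kreiss, J. Moser, On the forced Burgers equation with periodic boundary conditions, Proc. Sympos. Pure Math. 65 (1999).

[KM] S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959).

[KO] R. Kenyon, A. Okounkov, Planar dimers and Harnack curves, Duke Math. J. 131 (2006).

[KOS] R. Kenyon, A. Okounkov, S. Sheffield, Dimers and amoebae, Ann. of Math. 163 (2006).

[KZZ] K. Khanin, K. Zhang, L. Zhang, Uniform exponential contraction for viscous Hamilton–Jacobi equations, arXiv:2104.15036.

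[Ko] S. M. Kozlov, The method of averaging and walks in inhomogeneous environments, Russian Math. Surveys 40 (1985).

[Ms] D. Massart, Subsolutions of time-periodic Hamilton–Jacobi equations, Ergodic Theory Dynam. Systems 27 (2007).

[Ma] J. Mather, Differentiability of the minimal average action as a function of the rotation number, Bol. Soc. Brasil. Mat. 21 (1990).

[NS] T. Nishida, K. Soga, Difference approximation to Aubry–Mather sets of the forced Burgers equation, Nonlinearity 25 (2012).

[SM] H. Sánchez-Morgado, Hyperbolicity and exponential long-time convergence for space-time periodic Hamilton–Jacobi equations, arXiv:1205.2039.

[Si] Ya. G. Sinai, Two results concerning asymptotic behavior of solutions of the Burgers equation with force, J. Stat. Phys. 64 (1991).

[So1] K. Soga, More on stochastic and variational approach to the Lax–Friedrichs scheme, Math. Comp. 85 (2016).

[So2] K. Soga, Weak KAM theory for action minimizing random walks, arXiv:2010.12193.

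[St] R. L. Stratonovich, Topics in the Theory of Random Noise, Vol. II, Gordon and Breach, 1967.
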